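\documentclass{amsart}

\usepackage{amsfonts,amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title[Absolute value equations with two solutions]{Conditions for global convergence of the generalized Newton method for absolute value equations with two solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 65H10; Secondary 90C33, 15B48}

\keywords{Absolute value equation; Generalized Newton method; Global convergence; Finite termination; $Z$-matrix; Ambrosetti--Prodi problem.}

\begin{abstract}
We study the generalized Newton method (GNM) for the absolute value equation (AVE) $Ax-|x|=b$, where $A$ is an irreducible $Z$-matrix. The smallest real eigenvalue of $A$ is unrestricted, so the AVE can have two isolated solutions. Suppose that $A-I$ is a nonsingular $M$-matrix minus a nonnegative rank-one matrix, or that $A$ is symmetric with second smallest eigenvalue $\lambda_2\ge 9/5$, or that $A$ satisfies a nonsymmetric version of the latter condition with the constant $5$. We prove that GNM terminates whenever the AVE is solvable and the first Newton matrix is nonsingular. It finds the least solution if that matrix has positive determinant, and the greatest solution otherwise. Under the first condition, $O(n^2)$ iterations suffice. For symmetric $Z$-matrices with a given connected graph, the weaker condition $\lambda_2>1$ guarantees this behaviour if and only if the graph has no cycle of length four or more. The convergence statements remain true when the absolute value is replaced by any convex function with Lipschitz constant $1$.
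\end{abstract}

\maketitle

\section{Introduction}
\label{sec1}

Given $A\in {\mathbb R}^{n\times n}$ and $b\in {\mathbb R}^n$, the absolute value equation (AVE) is
\begin{equation}\label{AVE}
Ax-|x|=b.
\end{equation}
It is closely related to the linear complementarity problem \cite{MM06}; see \cite{HMH24} for a survey. Mangasarian's generalized Newton method (GNM) \cite{M09} is
\begin{equation}\label{GNM}
x^{k+1}=(A-D(x^k))^{-1}b,\qquad D(x)={\rm diag}({\rm sign}(x)),
\end{equation}
where ${\rm sign}(0)=0$. GNM converges from every $x^0$ if $\|A^{-1}\|<1/3$ \cite{BFP16,GBRS15}, if $\rho(|A^{-1}|)<1/3$ \cite{Guo24}, or if $\|A^{-1}\|_\infty<1/2$ \cite{GBRS15,RR22}. Each of these conditions forces the solution to be unique, and uniqueness alone does not prevent cycling \cite{GBRS15}.

Other results concern $M$-matrices. Let $A$ be an irreducible $Z$-matrix, with smallest real eigenvalue $\tau(A)$. Building on \cite{BC08,TZC23}, Guo \cite{Guo24} shows that GNM needs at most $n+2$ iterations when $\tau(A)>1$. He also settles the case $\tau(A)=1$. There the solutions may form a ray, and GNM finds its endpoint provided that $D(x^0)\ne I$.

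When $\tau(A)$ drops below $1$, a second isolated solution can appear. This is a discrete form of the theorem of Ambrosetti and Prodi \cite{AP72,BP75} on $-\Delta u=g(u)+h$, where $g$ is convex and $g'$ crosses the first eigenvalue but not the second. The lower solution can be found by classical monotone methods \cite{C70}, \cite[Section 13.3]{OR70}. The upper solution is harder to reach. Its Jacobian has a negative eigenvalue, Newton iterates need not be monotone, and the Newton matrices on the way can be nearly singular. In the symmetric case it is a saddle point of the energy, and it is computed by special techniques such as mountain pass algorithms \cite{CM93} or Lyapunov--Schmidt reduction \cite{CT12}. We know of no earlier result on global convergence of undamped Newton iterations to this solution.

In this paper, we determine the outcome of GNM for every $b$ and every $x^0$ at which the first step is defined. We assume that $A$ is an irreducible $Z$-matrix satisfying one of the following conditions, where $\lambda_2$ denotes the second smallest eigenvalue.
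\begin{itemize}
\item[(C1)] $A-I=M-pq^T$, where $M$ is a nonsingular $M$-matrix and $p,q\ge 0$ are vectors.
\item[(C2)] $A$ is symmetric and $\lambda_2(A)\ge 9/5$.
\item[(C3)] $\lambda_2\bigl((\hat A+\hat A^T)/2\bigr)\ge 5$. Here $\hat A=\Gamma A\Gamma^{-1}$, $\Gamma={\rm diag}(\sqrt{v_j/u_j})$, and $u$, $v$ are positive right and left eigenvectors of $A$.
\end{itemize}
None of these conditions bounds $\tau(A)$ from below, and (C1) holds whenever $\tau(A)\ge 1$.

Our main result, Theorem \ref{main}, says that GNM then behaves like Newton's method for one convex equation in one unknown. If the AVE is solvable, GNM terminates at the least solution when $\det(A-D(x^0))>0$ and at the greatest solution when $\det(A-D(x^0))<0$. If it is not solvable, the determinant eventually vanishes or changes sign, which certifies this. Under (C1), $O(n^2)$ iterations are enough. The case of a positive determinant follows the known monotone argument; the new part is the case of a negative determinant.

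For symmetric $Z$-matrices, the analogue of the Ambrosetti--Prodi hypothesis is $\lambda_2(A)>1$. In Theorem \ref{graph} we find all connected graphs on which this hypothesis alone is sufficient: they are the graphs without cycles of length four or more. In particular, it is sufficient for irreducible tridiagonal $Z$-matrices. The convergence proofs also cover convex diagonal nonlinearities with bounded slopes (Corollary \ref{AP}).

{\bf Notation.}
Superscripts count iterations and subscripts denote components of vectors. Inequalities and absolute values are taken entrywise, $x>y$ means $x_j>y_j$ for all $j$, and $s^+=\max(s,0)$. A solution is least (greatest) if it is $\le$ ($\ge$) every solution. We write $\|\cdot\|$ for the $2$-norm, $\rho$ for the spectral radius, $e_j$ for the $j$th unit vector, and $e$ for the vector of ones. Throughout, $n\ge 2$.

\section{Preliminaries}
\label{sec2}

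A $Z$-matrix is a matrix $J=sI-B$ with $B\ge 0$. We put $\tau(J)=s-\rho(B)$, and call $J$ a nonsingular $M$-matrix if $\tau(J)>0$. The following facts are standard.

\begin{lem}\cite[Chapters 2 and 6]{BPl94}\label{PF}
Let $J$ be a $Z$-matrix and let $K\ge 0$ be diagonal.
\begin{itemize}
\item[(a)] If $\tau(J)>0$, then $\det J>0$, $\tau(J+K)>0$, and $0\le (J+K)^{-1}\le J^{-1}$. The two inverses have the same zero pattern.
\item[(b)] If $J$ is irreducible, then $\tau(J)$ is its smallest real eigenvalue, is algebraically simple, and has positive right and left eigenvectors. Moreover, $\tau(J+K)>\tau(J)$ if $K\ne 0$.
\end{itemize}
\end{lem}

We work with the more general equation
\begin{equation}\label{gen}
F(x):=Ax-f(x)-b=0,\qquad f(x)=[f_1(x_1),\ldots,f_n(x_n)]^T,
\end{equation}
where each $f_j:{\mathbb R}\to{\mathbb R}$ is convex and has Lipschitz constant at most $1$. Let $D(x)$ be a diagonal matrix whose $j$th diagonal entry is a subgradient of $f_j$ at $x_j$. For the AVE we keep the choice in \eqref{GNM}. GNM becomes
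\begin{equation}\label{Newton}
x^{k+1}=x^k+d^k,\qquad J_kd^k=r^k,
\end{equation}
where $D_k=D(x^k)$, $J_k=A-D_k$ and $r^k=-F(x^k)$. The iteration stops at the first $k\ge 1$ with $r^k=0$, and stopping at a point counts as convergence to it.

Since $f$ is convex, every $y$ satisfies
\begin{equation}\label{conc}
F(y)\le -r^k+J_k(y-x^k).
\end{equation}
When $x^{k+1}$ is defined, the right-hand side equals $J_k(y-x^{k+1})$, and
\begin{equation}\label{res}
r^{k+1}=f(x^{k+1})-f(x^k)-D_kd^k,\qquad 0\le r^{k+1}\le 2|d^k|.
\end{equation}

\emph{Until the end of Section \ref{sec4}, $A$ is an irreducible $Z$-matrix satisfying {\rm (C1)}, {\rm (C2)} or {\rm (C3)}.} Let $\mathcal D$ be the set of diagonal matrices $D$ with $|D|\le I$.

Under (C1) we write $M_D=M+I-D$ for $D\in\mathcal D$. This is a nonsingular $M$-matrix, and $A-D=M_D-pq^T$.

Under (C3) we substitute $\hat x=\Gamma x$. This replaces $A$ by $\hat A$, and it preserves the form of \eqref{AVE} and \eqref{gen}, the iteration, the determinants and the order. So we may assume that
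\begin{equation}\label{bal}
A\phi=A^T\phi=\tau(A)\phi,\qquad y^TAy\ge 5\|y\|^2\ \mbox{ for } y\perp\phi,
\end{equation}
where $\phi>0$ is a unit vector. Indeed, $\phi_j$ is proportional to $\sqrt{u_jv_j}$, and as a positive eigenvector of the symmetric part, $\phi$ belongs to its smallest eigenvalue.

\begin{lem}\label{det}
Let $D\in\mathcal D$ and $J=A-D$. Then $\det J$ and $\tau(J)$ have the same sign. If $\tau(J)<0$, we also have the following.
\begin{itemize}
\item[(a)] Under {\rm (C1)}, $q^TM_D^{-1}p>1$. Moreover, $M_{D'}^{-1}p>0$ and $q^TM_{D'}^{-1}>0$ for all $D'\in\mathcal D$.
\item[(b)] Under \eqref{bal}, $J$ has a positive left eigenvector $\phi+\psi$ for $\tau(J)$ with $\psi\perp\phi$ and $\|\psi\|\le 1/4$.
\end{itemize}
\end{lem}

\begin{proof}
The claim is clear if $\tau=\tau(J)\ge 0$, so let $\tau<0$. Under (C2), the other eigenvalues of $J$ are at least $4/5$, and hence $\det J<0$.

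Under (C1), take $u>0$ with $Ju=\tau u$. Then
$$
0<u=(q^Tu)M_D^{-1}p+\tau M_D^{-1}u<(q^Tu)M_D^{-1}p .
$$
So $q\ne 0$, $M_D^{-1}p>0$ and $q^TM_D^{-1}p>1$. Therefore $\det J=(1-q^TM_D^{-1}p)\det M_D<0$. The same argument for $J^T$ gives $q^TM_D^{-1}>0$. By Lemma \ref{PF}(a), both positivity statements carry over to $D'$.

Under \eqref{bal}, use an orthonormal basis that begins with $\phi$. In this basis,
$$
J=\left[\begin{array}{cc} a&-w^T\\ -w&B\end{array}\right],\qquad \|w\|\le 1,\qquad y^TBy\ge 4\|y\|^2 \mbox{ for all } y.
$$
For $s\ge 0$ we have $\|(B+sI)^{-1}\|\le 1/4$, $\det(B+sI)>0$ and
$$
\det(J+sI)=\chi(s)\det(B+sI),\qquad \chi(s)=a+s-w^T(B+sI)^{-1}w .
$$
Since $\chi'(s)\ge 15/16$ and $\chi(-\tau)=0$, we get $\chi(0)<0$, so $\det J<0$. A positive left eigenvector has positive inner product with $\phi$, so it can be scaled to $[1,\psi^T]$ in this basis. Then $\psi^T=w^T(B-\tau I)^{-1}$, which proves (b).
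\end{proof}

The next lemma is the usual Ambrosetti--Prodi alternative in our setting.

\begin{lem}\label{order}
Two different solutions $x,y$ of \eqref{gen} satisfy $x<y$ or $x>y$. If there are more than two solutions, they form an interval on a line.
\end{lem}

\begin{proof}
We have $f(y)-f(x)=D(y-x)$ for some $D\in\mathcal D$, so $(A-D)(y-x)=0$. By Lemma \ref{det}, $\tau(A-D)=0$, and $y-x$ is a multiple of a positive vector.

Let $x<y<z$ be solutions, and let $D'$ be the corresponding matrix for $y$ and $z$. By convexity $D\le D'$, and Lemma \ref{PF}(b) gives $D=D'$. So the three points are collinear and $f_j$ is affine on $[x_j,z_j]$. Hence $F$ vanishes on the segment from $x$ to $z$.
\end{proof}

\section{The sign of the determinant}
\label{sec3}

Let $\tau_k=\tau(J_k)$. Let $u^k,v^k>0$ be the corresponding right and left eigenvectors, with $\|u^k\|=1$ and $(v^k)^Tu^k=1$. We first show that on a solvable equation GNM preserves the sign of the determinant.

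\begin{prop}\label{inv}
Let $y$ be a solution of \eqref{gen}, and let $\det J_k\ne 0$. Then
\begin{equation}\label{side}
x^{k+1}\le y\ \mbox{ if } \det J_k>0,\qquad (v^k)^T(x^{k+1}-y)\ge 0\ \mbox{ if } \det J_k<0 .
\end{equation}
Unless $x^{k+1}$ is a solution, $\det J_{k+1}$ is nonzero and has the sign of $\det J_k$.
\end{prop}

\begin{proof}
Put $z=y-x^{k+1}$. By \eqref{conc}, $J_kz\ge 0$. Multiplying by $J_k^{-1}\ge 0$ or by $(v^k)^T$, respectively, we obtain \eqref{side}.

Now let $r^{k+1}\ne 0$. By \eqref{conc} and \eqref{res}, $J_{k+1}z\ge r^{k+1}\ge 0$, so $\tau_{k+1}(v^{k+1})^Tz>0$. In particular $z\ne 0$ and $\tau_{k+1}\ne 0$. If $\tau_k>0$, then $z\ge 0$ and hence $\tau_{k+1}>0$. If $\tau_k<0$, then $z$ has a negative component by \eqref{side}. Since $J_{k+1}z\ge 0$, Lemma \ref{PF}(a) rules out $\tau_{k+1}>0$.
\end{proof}

For the AVE, the iterates lie in a finite set. For the general equation we need to prove that they stay bounded, although $J_k$ may be close to singular.

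\begin{prop}\label{bdd}
Suppose that \eqref{gen} is solvable, that $\det J_0<0$, and that GNM does not stop. Then $\{x^k\}$ is bounded. If $r^k\to 0$, then \eqref{gen} has a greatest solution and $x^k$ converges to it.
\end{prop}

\begin{proof}
By Proposition \ref{inv}, $\tau_k<0$ for all $k$. The set $\mathcal D_-=\{D\in\mathcal D:\tau(A-D)\le 0\}$ is compact. The eigenvalue $\tau$ of $J=A-D$ and its normalized eigenvectors $u,v>0$ are continuous in $D$. By Lemma \ref{det} and the simplicity of $\tau$, the matrix $J+(1-\tau)uv^T$ is nonsingular on $\mathcal D_-$, and it maps $z-(v^Tz)u$ to $(I-uv^T)Jz$. So, uniformly on $\mathcal D_-$,
$$
\|z-(v^Tz)u\|\le C\|Jz\|,\qquad \|v\|\le C,\qquad u\ge e/C .
$$
Here and below, $C$ denotes constants independent of $k$ and of the parameter $\eta$.

Fix a solution $y$ and put $z^k=x^k-y$. Then $J_kz^{k+1}=-h^k$, where
$$
h^k=f(y)-f(x^k)+D_kz^k,\qquad 0\le h^k\le 2|z^k| .
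$$
As $s\to\pm\infty$, the quotient $f_j(s)/s$ and the subgradients of $f_j$ at $s$ have the same finite limit. Hence for every $\eta>0$ there is $C_\eta$ with $\|h^k\|\le \eta\|z^k\|+C_\eta$.

Let $k\ge 1$ and write $z^{k+1}=a_ku^k+w^k$, where
$$
a_k=(v^k)^Tz^{k+1}=(v^k)^Th^k/|\tau_k|\ge 0,\qquad \|w^k\|\le C\|h^k\| .
$$
Since $(v^k)^Td^k=(v^k)^Tr^k/\tau_k\le 0$, we have $a_k\le (v^k)^Tz^k$. Thus $\|z^{k+1}\|\le C\|z^k\|$.

If $x^{k+1}>x^0$, then $D_{k+1}\ge D_0$, so $|\tau_{k+1}|\ge|\tau_0|$ and $\|z^{k+2}\|\le C\|h^{k+1}\|$. Otherwise $a_ku^k_j+w^k_j\le z^0_j$ for some $j$, which gives $\|z^{k+1}\|\le C(1+\|h^k\|)$. In both cases
$$
\|z^{k+2}\|\le C\eta\|z^k\|+C(1+C_\eta).
$$
Choosing $\eta$ small proves that $\{x^k\}$ is bounded.

Now let $r^k\to 0$, and let $x^{k+1}\to x^*$ along a subsequence. Then $x^*$ is a solution. We may assume that $D_k$ converges along the subsequence, so that $v^k\to v>0$. By \eqref{side}, $v^T(x^*-y)\ge 0$ for every solution $y$. By Lemma \ref{order}, $x^*$ is the greatest solution. So it is the only limit point.
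\end{proof}

\section{Convergence and finite termination}
\label{sec4}

It remains to show that $r^k\to 0$ when the determinants are negative. For each of the three conditions we find a scalar quantity that is monotone along the iteration. Solvability is not assumed in the next four propositions.

\begin{prop}\label{m1}
Assume {\rm (C1)} and $\det J_0<0$, and put $t_k=q^Tx^k$. There is a vector $c>0$ such that $t_k-t_{k+1}\ge c^Tr^k$ whenever $k\ge 1$ and $\det J_k<0$.
\end{prop}

\begin{proof}
By the Sherman--Morrison formula and Lemmas \ref{PF}(a) and \ref{det}(a),
$$
-q^TJ_k^{-1}=\frac{q^TM_{D_k}^{-1}}{q^TM_{D_k}^{-1}p-1}\ge \frac{q^T(M+2I)^{-1}}{q^TM^{-1}p-1}=:c^T>0 .
$$
Now multiply by $r^k\ge 0$.
\end{proof}

For the AVE this leads to a polynomial bound, even though the components of $x^k$ need not be monotone. The proof follows the largest weighted component that has a wrong sign, an idea related to the arguments in \cite{GBRS15,RR22}.

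\begin{prop}\label{count}
Consider the AVE under {\rm (C1)}. If $\det J_k<0$ for $0\le k<m$ and none of $x^1,\ldots,x^m$ is a solution, then $m\le (n+1)(n+2)/2$.
\end{prop}

\begin{proof}
Since $M$ is a nonsingular $M$-matrix, the equation $(M+I)x-|x|=b+tp$ has a unique solution $X(t)$ for every $t$ (see \cite{Guo24}). For $D\in\mathcal D$ we have $M_DX(t)\ge b+tp$, with equality for $D=D(X(t))$. Hence
$$
X(t)=\max_{D\in\mathcal D}M_D^{-1}(b+tp),
$$
and $X(t)$ is nondecreasing in $t$. The iteration reads $M_{D_k}x^{k+1}=b+t_{k+1}p$, so $x^k\le X(t_k)$ for $k\ge 1$. By Proposition \ref{m1}, the sets $S_k=\{j:X_j(t_k)\ge 0\}$ satisfy $S_1\supseteq\cdots\supseteq S_m$. It is therefore enough to show that a set $S$ occurs at most $|S|+1$ times in this list.

Let $N$ be $M$ with $2$ added to the diagonal entries outside $S$. Put $w=N^{-1}p>0$ and $\gamma_j=(N^{-1}b)_j/w_j$. For the indices $k$ with $S_k=S$, we have $NX(t_k)=b+t_kp$, so $X_j(t_k)=w_j(t_k+\gamma_j)$. For these indices let
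$$
R_k=\{j\in S: x^k_j\le 0\},\qquad \mu_k=\max_{j\in R_k}\gamma_j ,
$$
with $\mu_k=-\infty$ if $R_k$ is empty.

Suppose that $S_k=S_{k+1}=S$, and write $X=X(t_{k+1})$. Outside $S$ we have $x^k_j<0$. So $M_{D_k}=N+K$, where $K\ge 0$ is diagonal and is supported on $R_k$. Therefore
$$
(N+K)(X-x^{k+1})=KX .
$$
If $KX=0$, then $x^{k+1}=X(q^Tx^{k+1})$ solves the AVE, which is excluded. So $R_k$ is not empty and $\delta=t_{k+1}+\mu_k>0$. From $KX\le\delta Kw=\delta((N+K)w-p)$ and Lemma \ref{det}(a), we get
$$
X-x^{k+1}\le\delta w-\delta(N+K)^{-1}p<\delta w .
$$
For $j\in R_{k+1}$ this gives $X_j<\delta w_j$, that is, $\gamma_j<\mu_k$. Thus $\mu_{k+1}<\mu_k$. Since $\mu_k$ can take at most $|S|+1$ values, the proof is complete.
\end{proof}

Under (C2) we use the energy, corrected by terms for the components that have just crossed a kink. Merit functions of this kind are used for convex quadratic programs in \cite{KR03}. Here the energy is not convex, and the corrected energy increases. The key point is that the large part of a Newton step is a negative multiple of a positive vector, so it can only push components downwards.

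Put $L=(A+I)/2$, $g_j(s)=(f_j(s)+s)/2$, and
$$
E(x)=x^TLx-b^Tx-2\sum_{j=1}^n\int_0^{x_j}g_j(s)\,ds .
$$
The slopes of $g_j$ lie in $[0,1]$, and $\nabla E=F$.

\begin{prop}\label{m2}
Assume {\rm (C2)}. There are numbers $\Phi_k\le E(x^k)$ such that
$$
\Phi_{k+1}-\Phi_k\ge \|r^k\|^2/600
$$
whenever $k\ge 1$ and $\det J_k<0$.
\end{prop}

\begin{proof}
Let $P_k=(D_k+I)/2$ and $h^k=r^k/2$, so that $(L-P_k)d^k=h^k$.

\emph{Step 1: decomposition into kinks.} For $\sigma\in(0,1)$ let $\theta_j(\sigma)\in[-\infty,\infty]$ be the supremum of the points at which the right derivative of $g_j$ is at most $\sigma$. Let $\pi^k_j(\sigma)=1$ if $(P_k)_{jj}>\sigma$, and $\pi^k_j(\sigma)=0$ otherwise. Then $\int_0^1\pi^k_j\,d\sigma=(P_k)_{jj}$. For almost all $s$, $g_j'(s)$ is the measure of $\{\sigma:\theta_j(\sigma)<s\}$.

We now suppress $j$ and $\sigma$. By convexity, $\pi^k=1$ implies $x^k\ge\theta$, and $\pi^k=0$ implies $x^k\le\theta$. Define the upward and downward overshoots by
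$$
(\xi^{k+1},\zeta^{k+1})=\left\{\begin{array}{ll}
((x^{k+1}-\theta)^+,\,0)&\mbox{if }\pi^k=0,\\
(0,\,(\theta-x^{k+1})^+)&\mbox{if }\pi^k=1.
\end{array}\right.
$$
By Fubini's theorem, the remainder $\beta_j(s)=g_j(x^k_j+s)-g_j(x^k_j)-(P_k)_{jj}s$ equals
$$
\int_{\{\pi^k=0\}}(x^k+s-\theta)^+\,d\sigma+\int_{\{\pi^k=1\}}(\theta-x^k-s)^+\,d\sigma .
$$
Since $h^{k+1}_j=\beta_j(d^k_j)$ by \eqref{res}, it follows that
$$
h^{k+1}_j=\int_0^1(\xi^{k+1}+\zeta^{k+1})\,d\sigma,\qquad
2\int_0^{d^k_j}\beta_j(s)\,ds=\int_0^1\bigl((\xi^{k+1})^2-(\zeta^{k+1})^2\bigr)d\sigma .
$$
Write $\langle\cdot\rangle$ for $\sum_j\int_0^1\cdot\,d\sigma$. Expanding $E$ at $x^k$ gives
$$
E(x^{k+1})-E(x^k)=-(h^k)^Td^k-\langle(\xi^{k+1})^2\rangle+\langle(\zeta^{k+1})^2\rangle .
$$
We define $\Phi_k=E(x^k)-\langle 3.55(\xi^k)^2+(\zeta^k)^2\rangle$. Dropping the index $k$ on the right, we have
\begin{equation}\label{diff}
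\Phi_{k+1}-\Phi_k=-h^Td+\langle 3.55\,\xi^2+\zeta^2-4.55(\xi^{k+1})^2\rangle .
\end{equation}

\emph{Step 2: a one-sided bound for the step.} Let $W=1.4I-P$ and $H=W^{-1/2}(L-P)W^{-1/2}$. Then $H$ is a symmetric irreducible $Z$-matrix congruent to $J_k$. So $\tau(H)<0$, with a unit eigenvector $\omega>0$. The matrix $H-I$ is congruent to $A-1.8I$, which has at most one negative eigenvalue. So all other eigenvalues of $H$ are at least $1$, and
$$
H^{-1}=\omega\omega^T/\tau(H)+N,
$$
where $N$ is symmetric with spectrum in $[0,1]$. Put $z=W^{-1/2}NW^{-1/2}h$. Since $h\ge 0$ and $N-N^2$ is positive semidefinite,
$$
d\le z,\qquad z^TWz\le h^Tz .
$$
Hence $-h^Td\ge -h^Tz\ge -4.25\,h^Tz+3.25\,z^TWz$. By \eqref{diff}, $\Phi_{k+1}-\Phi_k\ge\langle Q\rangle$, where
$$
Q=3.55\,\xi^2+\zeta^2-4.55(\xi^{k+1})^2-4.25(\xi+\zeta)z+3.25(1.4-\pi)z^2 .
$$

\emph{Step 3: a scalar inequality.} If $\pi=1$, then $\zeta=\xi^{k+1}=0$. Minimizing over $z$ gives
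$$
Q=3.55\,\xi^2-4.25\,\xi z+1.3z^2\ge\Bigl(3.55-\frac{4.25^2}{5.2}\Bigr)\xi^2\ge\frac{\xi^2}{150}.
$$
If $\pi=0$, then $\xi=0$ and $\zeta\le\theta-x^k$. Since $d\le z$, we get $\xi^{k+1}\le(z-\zeta)^+$. So for $z\le\zeta$,
$$
Q=\zeta^2-4.25\,\zeta z+4.55z^2\ge\Bigl(1-\frac{4.25^2}{18.2}\Bigr)\zeta^2\ge\frac{\zeta^2}{150},
$$
and for $z>\zeta$ we have $Q\ge 4.85\,\zeta z-3.55\,\zeta^2\ge 1.3\,\zeta^2$.

In all cases $Q\ge(\xi+\zeta)^2/150$. By the Cauchy--Schwarz inequality, $\langle Q\rangle\ge\|h\|^2/150=\|r^k\|^2/600$.
\end{proof}

Without symmetry there is no energy, but the larger gap in (C3) allows a simpler argument.

\begin{prop}\label{m3}
Assume \eqref{bal}, and put $\Psi_k=\phi^Tx^k+0.7\|d^{k-1}\|$. Then $\Psi_k-\Psi_{k+1}\ge\|r^k\|/20$ whenever $k\ge 1$ and $\det J_k<0$.
\end{prop}

\begin{proof}
Write $d^k=t\phi+y$ with $y\perp\phi$. Since $(v^k)^Td^k=(v^k)^Tr^k/\tau_k\le 0$, Lemma \ref{det}(b) gives $t\le\|y\|/4$. Next,
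$$
5\|y\|^2\le y^TAd^k=y^T(r^k+D_kd^k),
$$
so $5\|y\|\le 2\|d^{k-1}\|+\|d^k\|$ by \eqref{res}. Therefore
$$
\|d^k\|\le -t+2t^++\|y\|\le -t+1.5\|y\|\le -t+0.6\|d^{k-1}\|+0.3\|d^k\| .
$$
This says that $\Psi_k-\Psi_{k+1}\ge 0.1\|d^{k-1}\|$, and \eqref{res} completes the proof.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Let $A$ be an irreducible $Z$-matrix satisfying {\rm (C1)}, {\rm (C2)} or {\rm (C3)}. Let $x^0$ be any vector for which $J_0=A-D(x^0)$ is nonsingular.
\begin{itemize}
\item[(a)] If \eqref{gen} is solvable, then GNM is well defined. If $\det J_0>0$, there is a least solution and GNM converges to it. If $\det J_0<0$, there is a greatest solution and GNM converges to it.
\item[(b)] If the AVE \eqref{AVE} is solvable, this solution is reached in finitely many iterations. Their number is at most $n+2$ if $\det J_0>0$, and at most $(n+1)(n+2)/2+1$ if $\det J_0<0$ and {\rm (C1)} holds.
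\item[(c)] The AVE \eqref{AVE} has no solution if and only if GNM reaches an iterate $x^k$ that is not a solution and has $\det J_k\det J_0\le 0$. The bounds in {\rm (b)} also hold for the first such $k$.
\end{itemize}
\end{thm}

\begin{proof}
(a) By Proposition \ref{inv}, $\det J_k$ keeps its sign until the iteration stops.

Let this sign be positive. For $k\ge 1$ we have $d^k=J_k^{-1}r^k\ge 0$, and $x^k\le y$ for every solution $y$. So the iteration either stops, or converges with $r^k=J_kd^k\to 0$. In both cases the result is the least solution.

Let the sign be negative. If GNM stops, then it stops at the greatest solution, by \eqref{side} and Lemma \ref{order}. Otherwise $\{x^k\}$ is bounded by Proposition \ref{bdd}. Summing the inequality of Proposition \ref{m1}, \ref{m2} or \ref{m3} gives $r^k\to 0$, and Proposition \ref{bdd} gives the conclusion.

(b), (c) Consider any AVE, solvable or not. Suppose that $\det J_0,\ldots,\det J_{m-1}$ have the same sign and that none of $x^1,\ldots,x^m$ is a solution.

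For the positive sign we count as in \cite{Guo24}. We have $x^1\le\cdots\le x^m$. If $x^k$ and $x^{k+1}$ had their positive components in the same positions, then $D_kx^{k+1}=|x^{k+1}|$, and $x^{k+1}$ would be a solution. So $m\le n+1$.

For the negative sign, $m$ cannot be arbitrarily large. The iterates lie in a finite set, so an infinite run would be bounded and would give $r^k\to 0$ as in (a). Then $r^k=0$ for some $k$, a contradiction. Under (C1), Proposition \ref{count} bounds $m$.

Hence GNM reaches a solution, or a determinant that is zero or of the opposite sign, within the stated bounds. By Proposition \ref{inv}, the latter cannot happen at a non-solution when the AVE is solvable.
\end{proof}

\begin{remark}
If $A-I$ is an irreducible singular $M$-matrix, then {\rm (C1)} holds with $p=q=e_1$, and $\det J_0>0$ exactly when $D(x^0)\ne I$. This is the starting condition in \cite{Guo24}, and the solution singled out there is the least one.
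\end{remark}

\begin{remark}
Under the assumptions of Theorem \ref{main}, let $|\tau(A)|<1$ and $b<0$. Then $(A+I)^{-1}b<0$ is an isolated solution. From $x^0>0$, GNM ends at a solution $J_k^{-1}b$ with $(v^k)^TJ_k^{-1}b=(v^k)^Tb/\tau_k>0$. So by Lemma \ref{order} the AVE has exactly two solutions, and the starting points $-e$ and $e$ produce both.
\end{remark}

\section{AVEs with second eigenvalue greater than one}
\label{sec5}

Let $A$ be a symmetric irreducible $Z$-matrix. If $|\lambda_2(A)|\le 1$, the solutions need not be ordered at all. To see this, take an eigenvector $w$ for $\lambda_2$. It has components of both signs, and $Ax-|x|$ takes the same value at the two points $x=\lambda_2|w|\pm w$. Neither of these solutions is least or greatest.

It is thus natural to ask whether (C2) can be weakened to $\lambda_2(A)>1$. In general it cannot.

\begin{example}\label{ex}
Let
$$
A=\frac1{10}\left[\begin{array}{rrrr}
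9&0&-5&-5\\ 0&14&-5&-5\\ -5&-5&17&0\\ -5&-5&0&5
\end{array}\right],\qquad
b=-\frac1{10}\left[\begin{array}{c}3\\4\\3\\5\end{array}\right].
$$
The last diagonal entry of $10(A-I)$ is $-5$. Its Schur complement is
$$
\left[\begin{array}{rrr}4&5&-5\\5&9&-5\\-5&-5&7\end{array}\right],
$$
which we have taken from a cycling example for quadratic programming in \cite{CHR15}. Its leading principal minors are $4$, $11$ and $2$. So $\lambda_2(A)>1$, and $A-D(x)$ is nonsingular whenever $x_4>0$. Since $A+I$ is a strictly diagonally dominant $M$-matrix, $(A+I)^{-1}b<0$ solves the AVE. However, substitution shows that GNM runs cyclically through
$$
\frac1{8521}\left[\begin{array}{r}523\\59\\-839\\7939\end{array}\right],\qquad
\frac1{111}\left[\begin{array}{r}133\\-61\\1\\39\end{array}\right],\qquad
\frac1{31}\left[\begin{array}{r}-7\\-1\\-19\\39\end{array}\right].
$$
\end{example}

The graph of a symmetric matrix has an edge $ij$ when $i\ne j$ and $a_{ij}\ne 0$. In Example \ref{ex} it is a cycle of length four. Cycles of at least this length are the only obstruction.

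\begin{thm}\label{graph}
Let $G$ be a connected graph on $n\ge 2$ vertices.
\begin{itemize}
\item[(a)] If $G$ has no cycle of length four or more, then every symmetric $Z$-matrix $A$ with graph $G$ and $\lambda_2(A)>1$ satisfies {\rm (C1)}. Hence Theorem \ref{main} applies to it.
\item[(b)] Otherwise, there is a solvable AVE whose matrix $A$ is a symmetric $Z$-matrix with graph $G$ and $\lambda_2(A)>1$, and on which GNM has an orbit of period three.
\end{itemize}
\end{thm}

\begin{proof}
(a) The argument is modelled on Fiedler's characteristic vertices and blocks \cite{F75}. Put $T=A-I$. It suffices to find $p\ge 0$ such that $T+pp^T$ is a positive definite $Z$-matrix. By interlacing, the principal submatrices of $T$ and the matrices $T+pp^T$ have at most one nonpositive eigenvalue. Hence:
\begin{itemize}
\item[($*$)] if such a matrix is a direct sum, then at most one summand fails to be positive definite.
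\end{itemize}

If deleting one vertex $c$ from $T$ leaves a positive definite matrix, take a large multiple of $e_c$ for $p$. Otherwise, choose for each $c$ a component $U_c$ of $G-c$ on which $T$ is not positive definite. The edges between $c$ and $U_c$ lie in one block $B(c)$ of $G$, where a block is a maximal connected subgraph without a cut vertex of its own. Since $\sum_B(|B|-1)=n-1$, some block $B$ equals $B(c)$ for all of its $|B|$ vertices $c$. By the assumption on $G$, $B$ is an edge or a triangle.

Deleting the edges of $B$ splits $G$ into components $V_c$ with $c\in V_c$, one for each $c\in B$, and $U_c$ is the complement of $V_c$. By ($*$), $T$ is positive definite on $V_c\setminus\{c\}$.

Since $|B|\le 3$, there is $p\ge 0$ with support $B$ such that $p_ip_j=-t_{ij}$ for distinct $i,j\in B$. Then $T+pp^T$ is a direct sum over the sets $V_c$. By ($*$), it is positive definite on $U_c$ for some $c\in B$.

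For $s\ge 1$, form $p(s)$ by multiplying $p_c$ by $s$ and dividing the other components by $s$. Then $T+p(s)p(s)^T$ is a $Z$-matrix. It is the direct sum of a matrix $T_1(s)$ on $V_c$ and a matrix $T_2(s)$ on $U_c$. Let $O_i$ be the set of $s\ge 1$ for which $T_i(s)$ is positive definite. Both sets are open in $[1,\infty)$, and they cover it by ($*$). Also, $O_1$ contains all large $s$ and $O_2$ contains $1$. So they have a common point, as required.

(b) Suppose $G$ has a cycle of length $m\ge 4$. We start from Example \ref{ex} and subdivide an edge $m-4$ times, in the following way.

For an edge $ij$ with entry $-w$ in $T=A-I$, add a vertex $l$ and set $t_{ll}=w$, $t_{il}=t_{jl}=-w$ and $t_{ij}=0$, keeping $T$ symmetric. Add $w$ to $t_{ii}$ and $t_{jj}$. Set $b_l=w\beta$ and subtract $w\beta$ from $b_i$ and $b_j$. With the positive sign at $l$, the new equation is $x_l=\beta+x_i+x_j$, and eliminating $x_l$ restores the old equations. So for large $\beta$, the solution and the periodic orbit persist with $x_l>0$. The Schur complement of $t_{ll}>0$ is the old $T$, so $\lambda_2(A)>1$ persists as well.

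Next, add the remaining vertices $j$ of $G$ as isolated vertices with $a_{jj}=2$ and $b_j=1$. Finally, put the entry $-\epsilon$ on each missing edge of $G$. The solution and the orbit have no zero components and have nonsingular Newton matrices. So they persist for small $\epsilon>0$, and so does the inequality $\lambda_2(A)>1$.
\end{proof}

We restate the results in the form that arises from discretizing $-\Delta u=g(u)+h$. The conditions do not involve the dimension.

\begin{cor}\label{AP}
Let $L$ be an irreducible $Z$-matrix, and let $g_1,\ldots,g_n$ be convex functions on ${\mathbb R}$ with slopes in $[\alpha,\beta]$, where $\alpha<\beta$. Suppose that $L$ is tridiagonal and $\beta<\lambda_2(L)$, or that $L$ is symmetric and $\beta+\frac25(\beta-\alpha)\le\lambda_2(L)$. If $Lx-g(x)=h$ is solvable, then undamped Newton's method converges from every point at which the Newton matrix is nonsingular. The limit is the least solution if the determinant of that matrix is positive, and the greatest solution if it is negative.
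\end{cor}

\begin{proof}
Apply Theorem \ref{main} with
$$
A=\frac{2L-(\alpha+\beta)I}{\beta-\alpha},\qquad f_j(s)=\frac{2g_j(s)-(\alpha+\beta)s}{\beta-\alpha},\qquad b=\frac{2h}{\beta-\alpha}.
$$
The second hypothesis is (C2). Under the first, a positive diagonal similarity makes $A$ symmetric. Such similarities preserve (C1), so Theorem \ref{graph}(a) applies.
\end{proof}

\section{Conclusion}
\label{sec6}

For irreducible $Z$-matrices satisfying (C1), (C2) or (C3), we have described the outcome of GNM from every starting point with a nonsingular Newton matrix. In finitely many iterations, the method either certifies that the AVE has no solution or finds the least or the greatest solution. The sign of the first determinant decides which of the two is found. For symmetric $Z$-matrices, the weaker condition $\lambda_2(A)>1$ suffices exactly on the connected graphs without cycles of length four or more.

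Three questions remain open. We do not know the best constant in (C2), which is greater than $1$ by Example \ref{ex} and at most $9/5$. We do not know whether the quadratic bound under (C1) has the right order. Under (C2) and (C3), we have proved finite termination at the greatest solution, but no polynomial bound on the number of iterations.

\end{document}
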